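# Polynomial dimension gaps for gradient descent without long steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bell's dimension gaps for gradient descent on convex 1-smooth functions use a step larger than two. We show that no such step is needed, and that without one the gap can be polynomial in the horizon. For every $M$, there is an open cube of schedules in $(0,2)^M$ whose worst-case terminal objective gap $W_d$ has order $M^{-1}$ on the line, $M^{-1/2}$ in the plane, and $M^{-1/3}$ in every dimension $d\ge2\sqrt M$. For schedules with steps in $\{1,2\}$, we prove $W_2\le CW_1^{1/2}$ and $W_d\le CW_1^{1/3}$ uniformly in $d$, and both exponents are sharp. We also give one infinite schedule in $[1,2)$ that converges uniformly in all dimensions, although its dimension-free worst case is at least $cM^{1/9}$ times its scalar worst case at every horizon $M$.

## 1 Descent schedules

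Write $\mathcal F_d$ for the convex functions on $\mathbf R^d$ that have a 1-Lipschitz gradient and attain their minimum. A schedule $h\in\mathbf R^M$ generates the iterates

$$x_k=x_{k-1}-h_k\nabla f(x_{k-1}),\qquad 1\le k\le M. \tag{1}$$

Its worst case in dimension $d$ is

$$W_d(h)=\sup\{f(x_M)-f(x_\star): f\in\mathcal F_d,\ x_\star\in\operatorname{argmin}f,\ \|x_0-x_\star\|\le1\}, \tag{2}$$

and $W_\infty=\sup_dW_d$. We call $h$ a *descent schedule* if $h\in[0,2]^M$, and *binary* if $h\in\{1,2\}^M$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

Bell [1, 2] proves $W_1(h)<W_2(h)$ on open sets of schedules at every horizon $M\ge3$. The certified ratio is about $1.6$ at the seed schedule, and every schedule in these examples has a step near $2.49$, which can increase the objective. We ask whether descent schedules can have a dimension gap, and how large it can be. We show that it can be polynomial in $M$. For binary schedules we find its exact order:

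$$\max_{h\in\{1,2\}^M}\frac{W_2(h)}{W_1(h)}\asymp M^{1/2},\qquad \max_{h\in\{1,2\}^M}\frac{W_\infty(h)}{W_1(h)}\asymp M^{2/3}. \tag{3}$$

The standard descent schedules have no gap. For constant steps in $(0,2)$, Kim [5] proved the conjecture of Drori and Teboulle [3] that a scalar Huber function or quadratic is worst. A Huber function is also worst for the increasing schedule of Teboulle and Vaisbourd [6]. Daccache [7] and Eloi [8] study conjectured worst cases for two and three variable steps. Dimension effects have been found for extrapolated outputs [9, 10] and for one step with an inexact gradient [11]. We know of no earlier unbounded ratio $W_d/W_1$ for descent schedules with exact gradients.

## 2 Interpolation and two constructions

Translate so that $x_\star=0$ and $f(0)=0$. An instance with $\|x_0\|=R$ is normalized by passing to $R^{-2}f(R\,\cdot)$. Set

$$g_i=\nabla f(x_i),\qquad z_i=x_i-g_i,\qquad p_i=f(x_i)-\tfrac12\|g_i\|^2 .$$

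These are the variables in which gradient descent becomes a relaxed proximal point method [12].

We use the interpolation theorem of Taylor, Hendrickx, and Glineur [4] in the following form. Given finitely many triples $(z_i,g_i,p_i)\in\mathbf R^d\times\mathbf R^d\times\mathbf R$, there is a convex function with 1-Lipschitz gradient that has gradient $g_i$ and value $p_i+\frac12\|g_i\|^2$ at each $z_i+g_i$ if and only if

$$p_i\ge p_l+\langle g_l,z_i-z_l\rangle\qquad\text{for all }i,l. \tag{4}$$

The minimizer is the triple $(0,0,0)$. Thus (4) and smoothness give

$$0\le p_i\le\langle g_i,z_i\rangle,\qquad f(y)\le p_i+\tfrac12\|y-z_i\|^2\quad(y\in\mathbf R^d). \tag{5}$$

Expanding (1) gives

$$\|x_i\|^2-\|x_{i+1}\|^2=2h_{i+1}\langle g_i,z_i\rangle+h_{i+1}(2-h_{i+1})\|g_i\|^2. \tag{6}$$

We also use standard consequences of cocoercivity and smoothness. For $0\le t\le2$, the map $I-t\nabla f$ is nonexpansive. Along a descent schedule, $\|x_i\|$, $\|g_i\|$, and $f(x_i)$ are nonincreasing.

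For $1\le j\le M$, let $\beta^{j,M}$ be the $M$-step schedule whose $j$th step is one and whose other steps are two. In both constructions below, the unit step lands on a two-cycle of $I-2\nabla f$, and all progress stops.

**Proposition 1** (The planar construction)**.** *For $1\le j\le M$, we have $W_2(\beta^{j,M})\ge 1/(32j)$.*

*Proof.* Put $w=1/(4j)$ and $r=\sqrt w/2$. Let $\Delta$ be the triangle with vertices $(0,0)$ and $(\pm r,w)$, and define

$$f(x)=\min_{(s,t)\in\Delta}\Big\{\frac t2+\frac12\|x-(s,t)\|^2\Big\}. \tag{7}$$

This Moreau envelope lies in $\mathcal F_2$ and satisfies $f\ge f(0)=0$. Its gradient is $x-z(x)$, where $z(x)$ is the minimizing point. The first-order optimality condition on $\Delta$ shows that

$$z(u,v)=0\ \text{ if } r|u|+wv\le \tfrac w2,\qquad z(\pm r,v)=(\pm r,w)\ \text{ if } v\ge w+\tfrac12. \tag{8}$$

A step of size two therefore sends $(\pm r,v)$ to $(\pm r,2w-v)$ when $v\ge w+\frac12$, and to $(\mp r,-v)$ when $v\le0$. Consequently there is a trajectory $x_0,\dots,x_{j-1}$ with

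$$x_{j-1-n}=\begin{cases}\big(\pm r,\ \tfrac12+(n+1)w\big),& n\text{ even},\\ \big(\pm r,\ -\tfrac12-nw\big),& n\text{ odd}.\end{cases}$$

It has $\|x_0\|^2\le\frac1{16}+\frac9{16}<1$. The unit step gives $x_j=(\pm r,w)$. Since $r^2+w^2\le w/2$, the first case of (8) applies to both $x_j$ and $-x_j$. All later iterates alternate between these points, so $f(x_M)=\frac12\|x_j\|^2\ge w/8$. □

The second construction introduces new coordinates at every step, as in classical lower bounds for first-order methods.

**Proposition 2** (The high-dimensional construction)**.** *For $1\le j\le M$, we have $W_{2j}(\beta^{j,M})\ge j^{-2/3}/48$.*

*Proof.* Let $e_i,e_i'$, for $0\le i<j$, form an orthonormal basis of $\mathbf R^{2j}$, and put $m=\lfloor j^{1/3}\rfloor$. Call $i$ *early* if $i<j-m$ and *late* otherwise. Set $A_i=2$ for early $i$ and $A_i=4m$ for late $i$. Define

$$\sigma_i=2\sum_{l\text{ early}}e_l-2\sum_{l<i}e_l-e_i,\qquad \tau_i=\sum_{l=0}^{j-1}A_le_l'-2\sum_{l<i}e_l'-e_i',$$

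$$z_i=\sigma_i+(-1)^ie_i',\qquad g_i=e_i+(-1)^i\tau_i,\qquad p_i=A_i-2. \tag{9}$$

For all $i,l$,

$$\langle e_l,\sigma_i-\sigma_l\rangle=-\operatorname{sgn}(i-l),\qquad \langle\tau_l,e_i'\rangle=A_i-1+\operatorname{sgn}(i-l)\ge0.$$

The triples (9) satisfy (4), because

$$\langle g_l,z_i-z_l\rangle=-\operatorname{sgn}(i-l)+(-1)^{i+l}\langle\tau_l,e_i'\rangle-(A_l-1)\le A_i-A_l .$$

Let $v=z_{j-1}$, so that $\|v\|^2=4m-2$. Adjoin the triples $(0,0,0)$ and $(0,\pm v,0)$. The additional conditions in (4) reduce to

$$p_i\le\langle g_i,z_i\rangle,\qquad |\langle v,z_i\rangle|\le p_i .$$

The first holds because $\langle e_i,\sigma_i\rangle\ge-1$. For the second, $z_i\perp v$ when $i$ is early, while $\|z_i\|\le\|v\|$ and $p_i=\|v\|^2$ when $i$ is late.

Take an interpolating function and start at $x_0=z_0+g_0$. Since $z_i-g_i=z_{i+1}+g_{i+1}$, the first $j-1$ steps follow (9). The unit step reaches $v$, and later iterates alternate between $v$ and $-v$. Hence

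$$f(x_M)=2m-1\ge\tfrac12j^{1/3},\qquad \|x_0\|^2=8(j-m)+16m^3\le24j.$$

Normalizing completes the proof. □

## 3 The scalar worst case

For a binary schedule, let $j(h)$ be the position of its last unit step. If there is none, set $j(h)=1$. In that case $W_d(h)=1/2$ for every $d$, and the bounds below in terms of $j(h)$ are immediate.

The Huber function with threshold $\lambda$ has as its derivative $x$ clipped to $[-\lambda,\lambda]$. As in [3], taking $x_0=1$ and $\lambda=1/(2S+1)$ gives, for every nonnegative schedule,

$$W_1(h)\ge\frac1{4S+2},\qquad S=\sum_kh_k. \tag{10}$$

**Proposition 3** (Scalar binary schedules)**.** *If $h\in\{1,2\}^M$ and $j=j(h)$, then*

$$\max\Big\{\frac1{10M},\frac1{8j^2}\Big\}\le W_1(h)\le\frac2M+\frac2{j^2}. \tag{11}$$

*Proof.* The first lower bound follows from (10). For the second, use the threshold $\lambda=1/(1+h_1+\dots+h_j)\ge1/(2j)$. Starting from one, the trajectory reaches $x_j=\lambda$ and then alternates between $\pm\lambda$. Its terminal value is $\lambda^2/2$.

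For the upper bound, we may assume $x_M\ne0$, so no iterate vanishes. Both $f'(x)$ and $x-f'(x)$ are nondecreasing and vanish at zero. Thus $|x_i|=|g_i|+|z_i|$. Moreover, $|z_i|\ge|z_n|$ whenever $i\le n$ and $x_ix_n>0$.

Fix $n\le M$ and put $\mu_n=\min\{|g_n|,|z_n|\}$. Among the first $n$ steps, those that keep the sign reduce $|x_i|$ by at least $|g_i|\ge\mu_n$. Those that leave the half-line containing $x_n$ have size two and reduce $|x_i|$ by $2|z_i|\ge\mu_n$. The remaining steps enter that half-line, so no two of them are consecutive. At least $(n-1)/2$ steps therefore reduce $|x_i|$ by at least $\mu_n$. Together with $|x_n|\ge\mu_n$, this gives

$$\mu_n\le\frac2{n+1}.$$

Since $x_j=z_{j-1}$, we have $|g_M|\le|g_j|\le\mu_{j-1}\le2/j$. Also $g_Mz_M\le\mu_M\le2/M$. Now (5) gives $f(x_M)\le g_Mz_M+\frac12g_M^2\le2/M+2/j^2$. □

## 4 Runs of steps of size two

Throughout this section, $x_0,\dots,x_N$ is a trajectory with $N\ge1$, $\|x_0\|\le1$, and every step equal to two. By (1), (5), and (6),

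$$z_i=\frac{x_i+x_{i+1}}2,\qquad g_i=\frac{x_i-x_{i+1}}2,\qquad 4p_i\le\|x_i\|^2-\|x_{i+1}\|^2. \tag{12}$$

Write $D_q(i)=\|x_{i+q}-x_i\|^2$. By nonexpansiveness, $D_q(i)$ is nonincreasing in $i$.

**Lemma 4** (Even displacements)**.** *For even $q\ge0$ and $0\le i\le N-q$,*

$$D_q(i)\le\frac{3q}{i+1}. \tag{13}$$

*Proof.* For any point $y$, (12) gives $\|y-x_{l+1}\|^2-\|y-x_l\|^2=4\langle g_l,y-z_l\rangle$. Take $l=i+q\le N-1$ with $q\ge1$, and add the cases $y=x_i$ and $y=x_{i+1}$. By (4),

$$D_{q+1}(i)-D_q(i)+D_q(i+1)-D_{q-1}(i+1)=8\langle g_l,z_i-z_l\rangle\le8p_i .$$

Let $\Sigma_q=\sum_{i=0}^{N-q}D_q(i)$, and sum the last display over $0\le i\le N-1-q$. Since $D_q(0)\le4$ and $\sum_{i<N}p_i\le1/4$, we obtain $\Sigma_{q+1}\le\Sigma_{q-1}+6$. As $\Sigma_0=0$, it follows that $\Sigma_q\le3q$ for even $q$. Monotonicity in $i$ gives (13). □

Replacing the last step by a unit step would produce $z_{N-1}$. By (5), its objective value is at most

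$$E_N=\min_{0\le i<N}\Big\{p_i+\tfrac12\|z_{N-1}-z_i\|^2\Big\}\le p_{N-1}\le\frac14. \tag{14}$$

**Lemma 5** (One run in any dimension)**.** *We have $E_N\le8N^{-2/3}$.*

*Proof.* By (14), we may assume $N\ge8$. Choose an even $q$ with $N^{1/3}\le q\le2N^{1/3}\le N/2$. By Lemma 4, any two of $x_{N-q},\dots,x_N$ with indices of equal parity are within distance $\sqrt{6q/N}$. Hence

$$4\sum_{i=N-q}^{N-1}p_i\le\|x_{N-q}\|^2-\|x_N\|^2\le2\sqrt{6q/N}.$$

Some $i$ in this range has $p_i\le\frac12\sqrt{6/(qN)}\le2N^{-2/3}$. Pairing $x_i,x_{i+1}$ with $x_{N-1},x_N$ by parity gives $\|z_{N-1}-z_i\|^2\le6q/N\le12N^{-2/3}$. Substitute these bounds in (14). □

The planar bound is stronger. Distance from the minimizer decreases slowly on average, which leaves only one direction for faster motion. The even iterates must then move slowly, reverse direction almost exactly, or continue until they leave the unit disk.

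**Lemma 6** (One run in the plane)**.** *If $d=2$, then $E_N\le2000/N$.*

*Proof.* We may assume $N\ge16$. Put

$$K=\lfloor N/2\rfloor,\qquad \varepsilon=12/K,\qquad n=\lfloor K/4\rfloor,\qquad y_i=x_{2i}.$$

The sequences $\rho_i=\|y_i\|$ and $\delta_i=\|y_i-y_{i-1}\|$ are nonincreasing, and $\rho_i+\delta_i\le3$. As in the rising-sun lemma, choose $b$ to maximize $\rho_i+\delta_i+\varepsilon i$ over $1\le i\le K$. Comparison with $i=K$ gives $b\ge3K/4$. With $\rho=\rho_b$ and $\delta=\delta_b$, maximality gives

$$\rho\le\rho_{b-l}\le\rho+\varepsilon l,\qquad \delta\le\delta_{b-l}\le\delta+\varepsilon l\qquad(0\le l\le n). \tag{15}$$

Let $v_l=y_{b-l}-y_b$ and $R_l=\|v_l\|\le2$. We claim that

$$\rho\min\{R_1,R_2\}\le100\varepsilon. \tag{16}$$

Suppose not, and put $\theta=\varepsilon/\rho\ge\varepsilon$. Then $R_1=\delta>100\theta$ and $R_2>100\theta$. Choose orthonormal coordinates with $y_b=(0,\rho)$, $v_l=(s_l,t_l)$, and $s_1\ge0$. For $l\le n$, (15) gives $t_l\le\varepsilon l$ and $2\rho t_l+R_l^2\ge0$. Lemma 4 gives $R_l^2\le6l/K=\varepsilon l/2$. Therefore

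$$|t_l|\le\theta l\le l\delta/100. \tag{17}$$

By (15) and (17),

$$\delta-\theta\le s_1\le\delta,\qquad \delta-3\theta\le|s_2-s_1|\le\delta+\theta .$$

If $s_2<s_1$, then $|s_2|\le3\theta$ and $R_2\le5\theta$, which is excluded. Thus $s_2\ge2\delta-4\theta$. This starts an induction proving

$$s_l>0,\qquad R_l\ge\tfrac34l\delta\qquad(2\le l\le n). \tag{18}$$

Assume (18) for some $l<n$. Then $s_l\ge0.74\,l\delta$ by (17), while $\|v_{l+1}-v_l\|\le\delta+0.01\,l\delta$ by (15). Hence $s_{l+1}\ge0.73\,l\delta-\delta>0$.

Next consider $u=v_{l+1}-v_1=y_{b-l-1}-y_{b-1}$. Nonexpansiveness gives $\|u\|\ge R_l$. Its second coordinate has absolute value at most $(l+2)\theta\le0.02\,l\delta\le0.03\|u\|$. Its first coordinate therefore has absolute value at least $0.97\|u\|>\delta$. That coordinate is positive, because $s_{l+1}-s_1>-\delta$. Using $s_1\ge0.99\delta$ and $|t_1|\le0.01\delta$, we obtain $\langle u,v_1\rangle\ge\frac34\|u\|\delta$. Thus

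$$R_{l+1}=\|u+v_1\|\ge\|u\|+\tfrac34\delta\ge\tfrac34(l+1)\delta ,$$

which completes the induction. Since $n\ge K/8$ and $\delta>1200/K$, (18) contradicts $R_n\le2$. This proves (16).

Choose $l\in\{1,2\}$ with $\rho R_l\le100\varepsilon$. Because $N\ge2b$, monotonicity together with (12) and (15) gives

$$4p_{N-1}\le\|x_{N-2l}\|^2-\|x_N\|^2\le(2\rho+2\varepsilon)R_l\le204\varepsilon .$$

Hence $E_N\le612/K\le2000/N$. □

## 5 Sharp gaps for binary schedules

**Theorem 7** (Square-root and cube-root bounds)**.** *Every binary schedule $h$, with $j=j(h)$, satisfies*

$$W_2(h)\le Cj^{-1},\qquad W_\infty(h)\le Cj^{-2/3}, \tag{19}$$

*and consequently*

$$W_2(h)\le C\,W_1(h)^{1/2},\qquad W_\infty(h)\le C\,W_1(h)^{1/3}. \tag{20}$$

*Both exponents are sharp: if $M\ge j^2$ and $d\ge2j$, then*

$$W_1(\beta^{j,M})\asymp j^{-2},\qquad W_2(\beta^{j,M})\asymp j^{-1},\qquad W_d(\beta^{j,M})\asymp j^{-2/3}. \tag{21}$$

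*The largest ratios over binary schedules are given by* (3).

*Proof.* Let $(\gamma,C_0)=(1,2000)$ in the plane and $(\gamma,C_0)=(2/3,8)$ in arbitrary dimension. Split the first $j$ steps into blocks of the form $(2,\dots,2,1)$, allowing the block $(1)$. We bound the value at the end of each block by quantities that sum to a constant. The comparison with an intermediate iterate is borrowed from last-iterate analyses of subgradient methods [13].

Consider a block of length $N$, and number its iterates from zero, so that it ends at $z_{N-1}$. Put

$$P=\sum_{i<N}p_i,\qquad G=\|g_0\|^2 .$$

Choose $i_0<\lceil N/2\rceil$ with $p_{i_0}\le2P/N$. Let $i_1$ minimize $p_i$ over $i_0\le i<N$. For $i_0\le i<N-1$, (4) gives

$$\|x_{i+1}-z_{i_0}\|^2-\|x_i-z_{i_0}\|^2=4\langle g_i,z_{i_0}-z_i\rangle\le4p_{i_0}.$$

Thus $\|x_{i_1}-z_{i_0}\|^2\le G+8P$, and

$$\|x_{i_0}-z_{i_1}\|^2\le\big(\|g_{i_0}\|+\|z_{i_0}-x_{i_1}\|+\|g_{i_1}\|\big)^2\le72(P+G). \tag{22}$$

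By the choice of $i_1$, the triples with indices $i_0,\dots,N-1$ still satisfy (4) after we adjoin $(z_{i_1},0,p_{i_1})$. They therefore belong to a function in the same dimension with minimizer $z_{i_1}$ and minimum $p_{i_1}$. Apply Lemma 5 or Lemma 6 to this function, with $N-i_0\ge N/2$ steps of size two starting at $x_{i_0}$. After rescaling by (22), we find an index $i$ with

$$p_i-p_{i_1}+\tfrac12\|z_{N-1}-z_i\|^2\le144\,C_0N^{-\gamma}(P+G).$$

Since $p_{i_1}\le2P/N$, inequality (5) for the original function gives

$$f(z_{N-1})\le146\,C_0N^{-\gamma}(P+G). \tag{23}$$

By (5) and (6), the quantities $P$ sum to at most $1/2$ over all blocks. The first block has $G\le1$. For each later block, $G$ is at most the squared gradient norm at the preceding unit step. By (6), these later contributions sum to at most one. Hence $\sum(P+G)\le3$.

The terminal value $f(x_M)$ is at most the left side of (23) for every block. Multiplying by $N^\gamma$ and summing gives

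$$j^\gamma f(x_M)\le\Big(\sum N^\gamma\Big)f(x_M)\le438\,C_0 .$$

This proves (19). The bound $W_1\ge1/(8j^2)$ gives (20), and Propositions 1–3 give (21). Dividing (20) by $W_1\ge1/(10M)$ proves the upper bounds in (3). Taking $j=\lfloor\sqrt M\rfloor$ in (21) proves the lower bounds. □

The case $j=M$ is particularly simple. For the schedule $(2,\dots,2,1)$, the same bounds give $W_1\asymp W_2\asymp M^{-1}$ and $W_\infty\asymp M^{-2/3}$.

## 6 Cubes of strict descent schedules

The gaps persist when every step is strictly below two. For descent schedules, the stability argument of [1, Lemma 3] gives

$$|W_d(h)-W_d(h')|\le\|h-h'\|_1\qquad(h,h'\in[0,2]^M). \tag{24}$$

Indeed, both trajectories of a fixed instance stay in the unit ball, where $\|\nabla f\|\le1$. By nonexpansiveness, their distance grows by at most $|h_k-h_k'|$ at step $k$. Since $f$ is 1-Lipschitz on that ball, (24) follows.

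**Theorem 8** (Three rates on one cube)**.** *Let $M\ge1$ and $\beta=\beta^{\lfloor\sqrt M\rfloor,M}$. Every schedule in the open cube*

$$\beta_k-\frac1{64M^2}<h_k<\beta_k\qquad(1\le k\le M)$$

*lies in $(0,2)^M$ and satisfies*

$$W_1(h)\asymp M^{-1},\qquad W_2(h)\asymp M^{-1/2},\qquad W_d(h)\asymp M^{-1/3}\quad(d\ge2\sqrt M). \tag{25}$$

*Proof.* By (24), each worst case differs from its value at $\beta$ by at most $1/(64M)$. The upper bounds follow from (21). The scalar lower bound is (10). Propositions 1 and 2 leave $W_2(h)\ge M^{-1/2}/64$ and $W_d(h)\ge M^{-1/3}/192$. □

The steps must approach two for the ratio to be unbounded. This follows from the classical descent estimate.

**Proposition 9** (A general cap)**.** *Every $h\in[0,2]^M$ satisfies $W_\infty(h)\le(4M+1)W_1(h)$. If all its steps are at most $H<2$, then also $W_\infty(h)\le\frac4{2-H}W_1(h)$.*

*Proof.* Suppose all steps are at most $H\le2$. The right side of (6) is at least $h_{i+1}(2-H)f(x_M)$. Sum over $i$ and use $\|x_M\|^2\ge2f(x_M)$ to obtain $W_\infty(h)\le1/(2+(2-H)S)$. Both claims follow from (10) and $S\le2M$. □

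## 7 An infinite convergent schedule

The infinite schedule in [1] has a summable tail, so its worst case does not tend to zero. We obtain convergence by inserting unit steps sparsely among steps that approach two.

**Lemma 10** (Adding a prefix)**.** *Let $u$ and $h$ be descent schedules, and let $T$ be the sum of the steps of $u$. Their concatenation satisfies*

$$(1+T)^{-2}W_d(h)\le W_d(u,h)\le W_d(h). \tag{26}$$

*Proof.* The upper bound holds because $u$ does not increase distance to the minimizer.

For the lower bound, take the triples of an instance for $h$, including the minimizer. Adjoin

$$(z_0+tg_0,\ g_0,\ p_0+t\|g_0\|^2)$$

for every tail sum $t$ of $u$. Each new triple defines the same affine function on the right side of (4) as triple zero. The remaining new inequalities follow from $\langle g_l,g_0\rangle\le\|g_0\|^2$. For an interpolating function, $u$ carries $x_0+Tg_0$ to $x_0$, after which the old trajectory follows. Normalize using $\|x_0+Tg_0\|\le1+T$. □

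Let $j_n=2^{9^n}$ for $n\ge0$, and define

$$h_k^\infty=\begin{cases}1,&k\in\{j_0,j_1,\dots\},\\ 2-2^{-k},&\text{otherwise}.\end{cases} \tag{27}$$

**Theorem 11** (A growing gap along one schedule)**.** *All steps of* (27) *lie in $[1,2)$, and $W_\infty(h^\infty_{1:M})\to0$. For every $M\ge1$,*

$$W_\infty(h^\infty_{1:M})\ge cM^{1/9}\,W_1(h^\infty_{1:M}). \tag{28}$$

*At the horizons $M=j_n^2$, we also have $W_2(h^\infty_{1:M})\ge cM^{7/18}\,W_1(h^\infty_{1:M})$. The instances may depend on $M$.*

*Proof.* Suppose $j=j_n\le M<j^9$ with $n$ large, and put $s=j_{n-1}=j^{1/9}$. After deleting the first $s$ steps, the remaining schedule is within $\ell_1$-distance $2^{-s}=o(j^{-9})$ of $\beta^{j-s,M-s}$. The deleted steps sum to at most $2s$. Combining (24) and (26) with Propositions 1–3 and (19) gives, for $h^\infty_{1:M}$,

$$W_1\le C(M^{-1}+j^{-2}),\qquad W_2\ge cj^{-11/9},\qquad cj^{-8/9}\le W_\infty\le Cj^{-2/3}.$$

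The last upper bound proves convergence. Since $M^{1/9}<j\le M$,

$$W_1/W_\infty\le C\big(j^{8/9}M^{-1}+j^{-10/9}\big)\le CM^{-1/9}.$$

At $M=j^2$, we get $W_2/W_1\ge cj^{7/9}=cM^{7/18}$. The finitely many omitted horizons are covered by decreasing $c$, because all these ratios are at least one. □

**Scope.** The sharp maxima (3) are proved over binary schedules. Over all of $(0,2)^M$, Theorem 8 and Proposition 9 place the supremum of $W_\infty/W_1$ between $cM^{2/3}$ and $4M+1$, and we do not determine its order. We also do not determine the order of $W_d$ in (21) for $3\le d<2j$, or the first horizon at which a descent schedule has a gap.
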